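# Generalizable Reinforcement Learning From Two Episodes Per Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that are meant to generalize are trained on many environments and spend little time in each. We ask what the environments must share for such training to be efficient, when their transitions are stochastic, their state spaces may be disjoint, and no simulator or value oracle is available. We first prove that sharing an optimal policy is not enough. For environments with $S$ states per level, exponentially many episodes can be necessary unless individual environments are played $S/\mathrm{poly}(H)$ times, where $H$ is the horizon. We then prove that *two* episodes per environment, and polynomially many environments, suffice in two broad cases. In the first, each environment has low rank and all of them agree on how much each action loses. In the second, they share latent dynamics behind an unknown feature map and have arbitrary rewards. The same method learns representations for meta reinforcement learning without any task diversity assumption.

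## 1 Introduction

A standard way to make a reinforcement learning (RL) agent generalize is to train it on a large supply of related environments, such as procedurally generated levels or randomized simulators. The agent meets each environment briefly and never solves any one of them separately. It must find what they have in common.

Malik, Li and Ravikumar [MLR21] asked which common structure makes generalization tractable. They showed that a policy that is optimal from the initial state of every environment (*Weak Proximity*) does not suffice. A policy that is optimal from every state of every environment (*Strong Proximity*) does suffice, under three further assumptions: one state space, one deterministic transition function, and an oracle for the optimal value of any state in any training environment. They singled out learning a feature map between different state spaces as the main open direction.

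The obstacle to removing these assumptions is that a mixture of easy environments need not look like an easy environment. Each may have a handful of states while the mixture has unbounded Bellman rank [EMK+22, XFB+23]. A wrong hypothesis can err upward in some environments and downward in others, and so pass tests that average over them. This leads to our question.

> **What must environments share so that an agent can generalize after only a few episodes in each?**

**Our Contributions.** We give one negative and two positive answers. None uses a value oracle or a generative model.

- *A shared optimal policy is not enough* (Theorem 1). Under Strong Proximity, with deterministic transitions and a shared reward function, $\Omega(2^H)$ episodes can be necessary even when each environment may be played on the order of $S/H^3$ times. With $2SH$ plays per environment the same problem is easy.
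- *Shared gaps are enough* (Theorem 2). We introduce *Gap Proximity*, which asks that the environments agree on the suboptimality of each action. If each environment has low rank, two episodes per environment give polynomial sample complexity. Transitions, rewards and state spaces may all vary, and the sequence of environments may be fixed by an adversary. Corollary 1 extends this to learning a representation for fast adaptation.
- *Shared latent dynamics are enough* (Theorem 3). If the environments are different renderings of one stochastic latent system, two episodes per environment suffice to compete with the best latent policy. The feature map is unknown, and the rewards need no proximity condition.

**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, and Section 5 describes their limits. The proofs are in Appendices A and B.

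## 2 Related Work

**Exogenous Noise.** In an Exogenous Block MDP [EMK+22], a small controlled state is observed together with arbitrary time-correlated noise. Polynomial sample complexity is known for nearly deterministic latent dynamics [EMK+22]. For general dynamics it is known when the learner can reset to any previously visited state [MFR24]. Theorem 3 covers general dynamics and needs only two episodes, both from the start, per realization of the noise.

**Low Rank & Optimistic Sampling.** Bellman rank was introduced in [JKA+17]. Our algorithm uses optimistic exponential weights and a decoupling inequality, following [Zha22, AZ22, FGQ+23]. The work [AZ22] lets the low rank factorization depend on a context, but assumes Bellman completeness, which we do not. Estimating a squared error by a product of independent samples goes back to [Bai95], and has been used for average Bellman errors under fixed dynamics [LWZ25]. Testing a model of the gaps by adding it to the observed return comes from the literature on treatment regimes [Mur03, Rob04].

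**Meta Learning.** Guarantees for representation transfer in RL typically assume reachability and a span condition on the tasks [CFY+22, ASS+23]. Corollary 1 assumes neither, but its test task must come from the training distribution. The number of samples needed per task has been studied for classification in [ABB+23].

**Lower Bounds.** Exponential lower bounds are known for mixtures of small MDPs with one episode per draw [KECM21], and for realizable policy classes in a single MDP with exponentially many states [Li26]. Theorem 1 uses small MDPs and allows each to be played many times. Its moment matching technique comes from support size estimation [WY19].

## 3 Problem Formulation

**Notation & Preliminaries.** Every Markov decision process (MDP) has horizon $H$ and $A\ge 2$ actions. States lie in a countable set $\mathcal X$, divided into levels $0,\dots,H-1$. Different MDPs may use disjoint parts of $\mathcal X$. Rewards are nonnegative and sum to at most one along any trajectory.

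We write $V_M(\pi)$ for the value of policy $\pi$ in $M$, and $V_M^\star=\max_\pi V_M(\pi)$. The *gap* of an action is
$$\Delta_M(x,a)=V_M^\star(x)-Q_M^\star(x,a).$$
Logarithms are natural, and hypothesis classes are finite with at least two members.

### 3.1 Problem Settings

We use the two settings of [MLR21]. There is an unknown distribution $\mathcal D$ over MDPs. In the **Average Performance Setting**, the learner outputs one policy, which is evaluated on a fresh $M\sim\mathcal D$. In the **Meta RL Setting**, it may first interact briefly with that $M$. We restrict how often a training environment can be used.

**$m$-Episode Query Model ($m$-EQM).** The learner can draw independent MDPs from $\mathcal D$ and run at most $m$ episodes in each. Every episode begins at the initial distribution. The cost is the total number of episodes.

### 3.2 Shared Structure

Strong Proximity with $\alpha=0$ says that one deterministic policy chooses an action of gap zero at every state of every MDP. Our first condition asks the MDPs to agree on the other gaps as well. A *gap class* is a set of functions $g$ from state-action pairs to $[0,1]$ with $\min_a g(x,a)=0$ for every $x$. Let $\pi_g(x)$ be an action attaining this minimum.

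**Condition 1 (Gap Proximity).** $\mathcal D$ satisfies this condition with a known gap class $\mathcal G$ and tolerance $\alpha$ if some $g^\star\in\mathcal G$ has $|g^\star(x,a)-\Delta_M(x,a)|\le\alpha$ for every $M$ supporting $\mathcal D$, every $x$ reachable in $M$, and every $a$.

The values $V^\star_M(x)$ need not agree and need not be modeled. The class $\mathcal G$ plays the role of a class of feature maps, since one of its members must interpret the states of all the environments.

Our second condition constrains only the transitions.

**Condition 2 (Shared Latent Dynamics).** There is a known class $\Phi$ of maps $\mathcal X\to[S]$, an unknown $\phi^\star\in\Phi$, an unknown initial law on $[S]$, and unknown kernels $T_h$, all common to the MDPs supporting $\mathcal D$. In each $M$, the latent state starts from that law and
$$s_{h+1}\sim T_h(\cdot\mid s_h,a_h),\qquad x_h\sim q_{M,h}(\cdot\mid s_h),\qquad \phi^\star(x_h)=s_h .$$
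The emission laws $q_{M,h}$ and the rewards may depend on $M$ arbitrarily.

A *latent policy* has the form $a_h=\sigma_h(\phi^\star(x_h))$.

### 3.3 Tractability of Individual Environments

In place of a value oracle, we use a standard structural property of each environment.

**Property 1 (Individual Rank $d$).** For every $M$ supporting $\mathcal D$ and every $h$, the laws of $x_h$ under all policies span a space of dimension at most $d$.

This holds for MDPs with $d$ states per level, Block MDPs with $d$ latent states, and MDPs whose transition kernels have rank $d$. The space is unknown and may differ in every environment.

## 4 Main Results

### 4.1 Lower Bound

**Theorem 1.** Let $H\ge3$ and $m\ge1$. There are $S=O(H^3(m+H^3))$ and distributions $\mathcal D_\theta$, indexed by $\theta\in\{0,1\}^{H-1}$, with the following properties.

(a) All the MDPs are deterministic, have two actions, and share a reward function and a state space with $S$ states per level.

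(b) The policy that plays $\theta_h$ at level $h$ is optimal from every state of every MDP supporting $\mathcal D_\theta$. Its average value is at least $2/3$.

(c) For any algorithm that uses at most $T$ episodes under $m$-EQM, there is a $\theta$ for which its output $\hat\pi$ satisfies
$$\mathbb E\,V_M(\hat\pi)\le 4(T+1)\,2^{-H},\qquad M\sim\mathcal D_\theta .$$
This remains true if $m-1$ of the $T$ episodes may be run in the test MDP.

The proof is in Appendix A. By (b), Strong Proximity holds with $\alpha=0$, and the shared policy lies in a known class of size $2^{H-1}$.

The dependence on $m$ is tight up to a polynomial in $H$. With $2SH$ episodes, a learner can try every reachable edge of a deterministic MDP with two actions. It can then evaluate every action sequence on $O(H/\epsilon^2)$ sampled MDPs and select an $\epsilon$-optimal one. So for $S\gg H^6$, the threshold between exponential and polynomial cost lies between order $S/H^3$ and order $SH$ episodes per environment.

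Each hard MDP is a random layered graph. Usually the path spelled by $\theta$ passes through states that no other edge enters, and then it ends in a reward. Repeated play should expose such a path, because other paths merge and this one does not. We hide it by occasionally sending it through states that many edges enter, at a rate that almost exactly restores the statistics of merging.

### 4.2 Upper Bounds

Both positive results rest on one procedure. It takes a hypothesis set $\mathcal F$ and policies $\pi_{f,1},\dots,\pi_{f,K}$ for each $f\in\mathcal F$. It also takes two statistics of an episode. The statistic $Y(f)$ estimates the value that $f$ promises, and $Z_h(f,j)$ estimates the error of $f$ at level $h$.

---

**Algorithm 1.** Inputs: $\mathcal F$, the policies and statistics above, and parameters $\lambda,\eta,N$.

1. Let $p_1$ be uniform on $\mathcal F$.
2. For $n=1,\dots,N$:
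   - Receive $M_n$. Draw $f_n\sim p_n$, and draw $j\in[K]$ and $h\in\{0,\dots,H-1\}$ uniformly.
   - Run two independent episodes in $M_n$. Each follows $\pi_{f_n,j}$ before level $h$ and takes uniformly random actions from level $h$ onward.
   - With superscripts denoting the episode, set
   $$\ell_n(f)=\frac{\lambda}{K}\sum_{j'=1}^K Z_h^{(1)}(f,j')\,Z_h^{(2)}(f,j')-H\,\mathbf 1\{h=0\}\,Y^{(1)}(f).$$
   - Set $p_{n+1}(f)\propto p_n(f)e^{-\eta\ell_n(f)}$.
3. Return $f_n$ for a uniformly random $n\in[N]$.

---

Because both episodes are run in the same MDP, the product estimates the square of the error *in that MDP*. Errors of opposite sign in different environments no longer cancel. The rank of each environment can then be used separately, and the rank of the mixture never enters.

For a gap class we take $K=1$, the policy $\pi_g$, and
$$R_h(g)=\sum_{t\ge h}\big(r_t+g(x_t,a_t)\big),\qquad Y(g)=R_0(g),\qquad Z_h(g)=\big(1-A\,\mathbf 1\{a_h=\pi_g(x_h)\}\big)R_h(g).\tag{1}$$
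Adding the true gaps to the rewards makes all actions equally good, and $Z_h$ tests for this.

**Theorem 2.** Let $\epsilon\in(0,1]$ and $N\ge512A^4H^8d^2\log|\mathcal G|/\epsilon^4$. Suppose that one of the following holds.

(a) $\mathcal D$ has Individual Rank $d$ and satisfies Gap Proximity with class $\mathcal G$ and $\alpha\le\epsilon/(4H^2\sqrt d)$.

(b) $\mathcal G$ is a class of $[0,1]$-valued functions, one of which equals $Q^\star_M$ on the reachable states of every $M$, and each $M$ has Bellman rank at most $d$ with respect to $\mathcal G$.

Then Algorithm 1, run under $2$-EQM on $N$ environments, yields a policy $\hat\pi$ with
$$\mathbb E\big[V_M^\star-V_M(\hat\pi)\big]\le2\epsilon,\qquad M\sim\mathcal D .$$
Moreover, for every fixed sequence $M_1,\dots,M_N$ in the support of $\mathcal D$,
$$\frac1N\sum_{n=1}^N\mathbb E\big[V^\star_{M_n}-V_{M_n}(\pi_{f_n})\big]\le2\epsilon .$$

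The proof is in Appendix B.2, where Bellman rank is recalled. The benchmark is each environment's own optimum. The number of episodes per environment is two, whatever the values of $d$, $H$, $\epsilon$ and $|\mathcal G|$.

The guarantee for fixed sequences also handles environments whose optimal policies differ. Think of each class $\mathcal G_r$ below as the gaps obtainable from the $r$th candidate representation by attaching a task-specific head.

**Corollary 1.** Let $\epsilon\in(0,1]$, let $\mathcal D$ have Individual Rank $d$, and let $\mathcal G_1,\dots,\mathcal G_R$ be gap classes of size at most $\Gamma$, where $R,\Gamma\ge2$. Suppose one of these classes contains, for every $M$, a function within $\epsilon/(4H^2\sqrt d)$ of $\Delta_M$ on the reachable states. Put
$$m=2\left\lceil 1024A^4H^8d^2\log\Gamma/\epsilon^4\right\rceil .$$
After training under $m$-EQM on at most $\log R/\log\Gamma$ environments, a learner can use $m$ episodes in a fresh $M\sim\mathcal D$ to find a policy with expected suboptimality at most $2\epsilon$.

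The proof is in Appendix B.3. The cost at test time does not depend on $R$. Up to a constant, it is the bound that Theorem 2 gives when the right representation is known.

Our last result allows the gaps to vary freely, provided the latent dynamics are shared.

**Theorem 3.** Let $\mathcal D$ satisfy Condition 2 and let $\epsilon\in(0,1]$. Under $2$-EQM, there is an algorithm that uses
$$O\!\left(\frac{S^6A^4H^9}{\epsilon^4}\Big(\log|\Phi|+S^2AH\log\frac{SAH}{\epsilon}\Big)\right)$$
episodes and outputs $\hat\pi$ with
$$\mathbb E\,V_M(\hat\pi)\ \ge\ \max_{\text{latent }\sigma}\mathbb E\,V_M(\sigma)-\epsilon,\qquad M\sim\mathcal D .$$

The proof is in Appendix B.4. Two special cases are worth stating.

First, suppose Weak Proximity holds with a latent policy that is $\alpha$-optimal from the start of every environment. Then $\hat\pi$ is $(\alpha+\epsilon)$-optimal on average. The guarantee in [MLR21] requires Strong Proximity and loses order $\alpha H$. Their lower bound does not apply here, since it has exponentially many latent states.

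Second, an Exogenous Block MDP satisfies Condition 2 if we let $M$ be the realization of the whole noise process. Hence every Exogenous Block MDP with endogenous rewards and a realizable decoder class is learnable from polynomially many episodes, provided each noise realization can be played twice.

The difficulty in Theorem 3 is that an exploration policy built on an imperfect feature map may reach a state only in some environments. The rewards it sees there are then a biased sample. We resolve this with a game in which a sender receives a message, acts, and lets a receiver guess the message from the final state. Objectives of this kind appear in work on empowerment and inverse dynamics [KPN05, EMK+22, MFR23]. What we use is that the best score is the same in every environment. A nearly optimal pair must therefore reach each latent state with nearly maximal probability in nearly every environment, and the episodes with a correct guess form an almost unbiased sample.

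## 5 Discussion

The work [MLR21] suggested that the right condition for generalization lies between Weak and Strong Proximity. When each environment is seen only briefly, the picture is different. Strong Proximity is not sufficient, and neither condition is necessary. Shared gaps or shared latent dynamics suffice because they give identities that can be tested with two episodes. A shared optimal policy alone does not.

Our results have three limitations. We give sufficient conditions and a separating lower bound, not a single necessary and sufficient condition. The algorithms enumerate their hypothesis classes, so the guarantees are statistical only, and we have not optimized the exponents. Finally, our proofs rely on the second episode. They do not settle whether Exogenous Block MDPs have polynomial sample complexity when every episode has fresh noise.

## Appendix A: Lower Bound Proof Details

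Set
$$\kappa=\frac1{8H},\qquad u=\frac1{4(m+300H^3)},\qquad b=\frac u{H^2},\qquad w_{\min}=\frac b{56H}.$$

### A.1 Matching Moments

**Lemma 1.** There are finitely supported distributions $\nu_0$ on $[w_{\min},u]$ and $\nu_1$ on $[0,u]$ that agree on all polynomials of degree at most $H$, with $\nu_1(0)\ge1-\kappa$.

**Proof.** Lagrange interpolation at the nodes $w_{\min},b,4b,\dots,H^2b$ gives, for every polynomial $P$ of degree at most $H$,
$$P(0)=c_0P(w_{\min})+\sum_{i=1}^Hc_iP(i^2b).$$
For $i\ge1$,
$$|c_i|=\frac{w_{\min}}{i^2b-w_{\min}}\prod_{j\in[H]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac{w_{\min}}{i^2b-w_{\min}}\cdot\frac{2(H!)^2}{(H-i)!\,(H+i)!}\le\frac{4w_{\min}}{i^2b}.$$
Hence $\sum_{i\ge1}|c_i|\le7w_{\min}/b=\kappa$. Taking $P=1$ shows $c_0>0$.

Move the terms with negative coefficients to the left side. The two sides are now positive measures with the same mass, which is at most $1+\kappa$. Normalizing the left side gives $\nu_1$, and normalizing the right side gives $\nu_0$. ∎

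### A.2 One Layer

Let $\mu$ be the distribution with $\mu(w)\propto\nu_0(w)/w$, and let $\bar w\in[w_{\min},u]$ be its mean. Then $w\mu(w)=\bar w\,\nu_0(w)$. Put
$$n=\lfloor(1-\kappa)/\bar w\rfloor,\qquad p=n\bar w .$$
Thus $n\le1/w_{\min}=O(H^3(m+H^3))$ and $1-\kappa-u\le p\le1-\kappa$.

For $w\in[0,u]^n$, define a law $P_w$ on $\{0,1,\dots,n\}$. If $\sum_iw_i\le1$, it gives probability $w_i$ to each $i\ge1$ and the remainder to $0$. Otherwise it is the point mass at $0$.

We use the following laws for a pair $(w,\tau)$.

- Under $\mathsf N$, draw $w\sim\mu^{\otimes n}$ and $\tau\sim P_w$.
- Under $\mathsf L_\nu$, with probability $p$, draw $i\in[n]$ uniformly, draw $w_i\sim\nu$, and draw the other weights independently from $\mu$. Set $\tau=i$ if $\sum_jw_j\le1$, and $\tau=0$ otherwise. With the remaining probability $1-p$, draw $(w,\tau)$ from $\mathsf N$ conditioned on $\tau=0$.

The *view* of $(w,\tau)$ is $(\tau,y_1,\dots,y_m)$, where the $y_k$ are further independent draws from $P_w$. We call $(w,\tau)$ *isolated* if $\tau\ne0$ and $w_\tau=0$.

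**Lemma 2.** The views under $\mathsf L_{\nu_1}$ and $\mathsf N$ are within total variation distance $3\cdot4^{-H}$. Under $\mathsf L_{\nu_1}$, the pair is isolated with probability at least $1-1/(3H)$.

**Proof.** Let $\delta$ be the probability that $n-1$ independent draws from $\mu$ sum to more than $1-u$. This sum has mean at most $1-\kappa$ and variance at most $u$, and its terms lie in $[0,u]$. Since $u\le\kappa/2$, Bernstein's inequality gives
$$\delta\le\exp\big(-\kappa^2/(12u)\big)\le4^{-H}.$$

We first compare $\mathsf N$ with $\mathsf L_{\nu_0}$. For $i\ge1$, both give the outcome $(w,i)$ probability
$$w_i\,\mu^{\otimes n}(w)\,\mathbf 1\Big\{\sum_jw_j\le1\Big\}.$$
These outcomes have total probability between $p(1-\delta)$ and $p$. In particular $\mathsf N(\tau=0)\ge1-p$, so on $\{\tau=0\}$ both laws dominate $(1-p)\,\mathsf N(\cdot\mid\tau=0)$. Their distance is therefore at most $\delta$.

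We next compare the views under $\mathsf L_{\nu_0}$ and $\mathsf L_{\nu_1}$. Only the first branch differs. Condition on $i$ and on the other weights, and suppose that these sum to at most $1-u$, which fails with probability $\delta$. Then $\tau=i$ under both laws.

Each $y_k$ can be generated as follows. With probability $u$, mark the draw, and then output $i$ with probability $w_i/u$ and $0$ otherwise. An unmarked draw has a law that does not depend on $w_i$. Given any set of at most $H$ marked draws, the probability of each view is a polynomial in $w_i$ of degree at most $H$. By Lemma 1, its mean is the same under $\nu_0$ and $\nu_1$. More than $H$ draws are marked with probability at most $(mu)^{H+1}\le4^{-H}$. The total distance is thus at most $2\delta+4^{-H}$.

Finally, the pair is isolated with probability at least
$$p\,\nu_1(0)(1-\delta)\ge1-2\kappa-u-4^{-H}\ge1-\frac1{3H}.\qquad∎$$

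### A.3 Proof Of Theorem 1

**Construction Details.** Each level has the states $\{0,1,\dots,n,\star\}$, and the initial state is $z_0=0$. The only nonzero reward is a reward of one for either action at state $\star$ on level $H-1$.

To draw an MDP from $\mathcal D_\theta$, do the following for $h=0,\dots,H-3$.

1. Draw a fresh pair $(w,\tau)\sim\mathsf L_{\nu_1}$.
2. Send the *tagged* edge $(z_h,\theta_h)$ to $z_{h+1}=\tau$.
3. Send every other edge of level $h$ to an independent draw from $P_w$.

Call the MDP *live* if all these pairs are isolated. On level $H-2$, every edge leads to $0$, except that $(z_{H-2},\theta_{H-2})$ leads to $\star$ when the MDP is live. Part (a) holds by construction.

**Verifying Strong Proximity.** In a live MDP, the only edge into $z_{h+1}$ is the tagged one. So before the last level, $\star$ can be reached only from the states $z_h$, and only by following $\theta$. In any other MDP, no edge leads to $\star$. In both cases, following $\theta$ is optimal from every state. By Lemma 2 and a union bound, the MDP is live with probability at least $2/3$. This proves (b).

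**Bounding the Value.** Treat the evaluation of $\hat\pi$ as one more episode. There are then at most $T+1$ episodes, with at most $m$ in each MDP. Let $E$ be the event that some episode begins with the actions $\theta$. The expected value of $\hat\pi$ is at most $\Pr(E)$.

Redirect the edge into $\star$ to the state $0$. Nothing changes until $E$ has occurred, so $\Pr(E)$ is unchanged.

The interaction can now be simulated from $\theta$ and the views alone. In each layer of each MDP, the tagged edge leads to $\tau$, and the $k$th distinct untagged edge that the learner uses leads to $y_k$. This gives the correct law even for an adaptive learner, because the untagged edges are independent and identically distributed given $(w,\tau)$.

There are at most $(T+1)H$ views, and they are independent. By Lemma 2, replacing $\mathsf L_{\nu_1}$ by $\mathsf N$ in all of them changes $\Pr(E)$ by at most
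$$3(T+1)H\,4^{-H}\le(T+1)\,2^{1-H}.$$

Under $\mathsf N$, the tagged edge is drawn like every other edge. The law of the interaction then does not depend on $\theta$, so for uniformly random $\theta$ the event $E$ has probability at most $(T+1)2^{1-H}$. Adding the two bounds proves (c) on average over $\theta$, and hence for some $\theta$. ∎

## Appendix B: Upper Bound Proof Details

### B.1 Analysis Of Algorithm 1

Write $i=(f,j)$ for an index in $\mathcal F\times[K]$. Fix a round and its MDP. Define:

- $\mathcal E_h(i,i')$, the mean of $Z_h(i')$ in an episode that follows $\pi_i$ before level $h$ and is uniform from level $h$ onward;
- $C(f)$, the mean of $Y(f)$ in an episode of uniformly random actions.

The policies and statistics may depend on the round, and we add a subscript $n$ where needed.

**Lemma 3.** Fix $M_1,\dots,M_N$ and $\epsilon\in(0,1]$. Let all statistics be bounded in absolute value by $B\ge1$. Suppose there are numbers $J_n(f)$ and a single $f^\star\in\mathcal F$ such that, in every round,

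1. $C(f)-J(f)=\frac1K\sum_j\sum_h\mathcal E_h\big((f,j),(f,j)\big)$ for all $f$;
2. each matrix $\mathcal E_h$ has rank at most $d$;
3. $|\mathcal E_h(i,(f^\star,j))|\le\epsilon/(2H\sqrt d)$ for all $h,i,j$.

Take
$$\lambda=\frac{H^2d}{\epsilon},\qquad N\ge\frac{32H^4d^2B^4\log|\mathcal F|}{\epsilon^4},\qquad \eta=\frac1{2\lambda B^2}\sqrt{\frac{2\log|\mathcal F|}N}.$$
Then
$$\frac1N\sum_{n=1}^N\mathbb E\big[C_n(f^\star)-J_n(f_n)\big]\le\epsilon .$$

**Proof.** Condition on the history before round $n$. Let $\rho$ be the product of $p_n$ and the uniform law on $[K]$, and define
$$Q(f)=\frac1{HK}\sum_{h,j}\mathbb E_{i\sim\rho}\big[\mathcal E_h(i,(f,j))^2\big].$$
The two episodes are independent given the sampled index and level. Hence $\ell_n(f)$ has conditional mean $L(f)=\lambda Q(f)-C(f)$.

A real square matrix of rank at most $d$ has trace at most $\sqrt d$ times its Frobenius norm. Applying this to the matrix with entries $\sqrt{\rho(i)}\,\mathcal E_h(i,i')\sqrt{\rho(i')}$ gives
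$$\mathbb E_{i\sim\rho}\,\mathcal E_h(i,i)\le\sqrt{d\;\mathbb E_{i,i'\sim\rho}\big[\mathcal E_h(i,i')^2\big]} .$$
Sum over $h$, and use assumption 1 and Cauchy–Schwarz. With $f\sim p_n$,
$$\mathbb E_f[C(f)-J(f)]\le H\sqrt{d\,\mathbb E_fQ(f)}\le\lambda\,\mathbb E_fQ(f)+\frac{H^2d}{4\lambda}.$$
The last term equals $\epsilon/4$, and assumption 3 gives $\lambda Q(f^\star)\le\epsilon/4$. Therefore
$$C(f^\star)-\mathbb E_fJ(f)\le\mathbb E_fL(f)-L(f^\star)+\frac\epsilon2.\tag{2}$$

The losses satisfy $|\ell_n|\le\lambda B^2+HB\le G$, where $G=2\lambda B^2$. For every sequence of losses in $[-G,G]$, exponential weights guarantees [CL06, Theorem 2.2]
$$\sum_n\big(\mathbb E_{f\sim p_n}\ell_n(f)-\ell_n(f^\star)\big)\le\frac{\log|\mathcal F|}\eta+\frac{\eta NG^2}2=G\sqrt{2N\log|\mathcal F|}\le\frac{N\epsilon}2 .$$
Take expectations and combine with (2). ∎

When the MDPs are drawn independently from $\mathcal D$, we apply Lemma 3 conditionally on the sequence. Since $f_n$ is independent of $M_n$, its conclusion becomes
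$$\mathbb E\big[C_M(f^\star)-J_M(\hat f)\big]\le\epsilon\tag{3}$$
for the returned hypothesis $\hat f$ and a fresh $M\sim\mathcal D$.

### B.2 Proof Of Theorem 2

**Part (a).** Use the statistics (1), which are bounded by $B=2AH$, and let $J(g)=V_M(\pi_g)$. Let $U^g(x,a)$ be the mean of $R_h(g)$ when action $a$ is taken at state $x$ on level $h$ and later actions are uniform. Let $U^g(x)$ be its average over $a$, with $U^g=0$ after the last level. Then
$$\mathcal E_h(g',g)=\mathbb E^{\pi_{g'}}\big[U^g(x_h)-U^g(x_h,\pi_g(x_h))\big],\qquad C(g)=\mathbb E\,U^g(x_0).$$

Since $g(x,\pi_g(x))=0$, we have $U^g(x_h,\pi_g(x_h))=\mathbb E^{\pi_g}[r_h+U^g(x_{h+1})\mid x_h]$. So $\sum_h\mathcal E_h(g,g)$ telescopes to $C(g)-V_M(\pi_g)$, which is assumption 1.

Each row of $\mathcal E_h$ is the image of the law of $x_h$ under one fixed linear map. Property 1 therefore gives assumption 2.

For assumption 3, the definition of the gap gives, for every action,
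$$\mathbb E[r_t+\Delta_M(x_t,a_t)\mid x_t,a_t]=V^\star_M(x_t)-\mathbb E[V^\star_M(x_{t+1})\mid x_t,a_t].$$
Summing over $t$ shows that $U^{\Delta_M}(x,a)=V^\star_M(x)$ for all $a$. Hence $|U^{g^\star}(x,a)-V_M^\star(x)|\le\alpha H$ at reachable states. It follows that
$$|\mathcal E_h(\cdot,g^\star)|\le2\alpha H\le\frac{\epsilon}{2H\sqrt d},\qquad C(g^\star)\ge V^\star_M-\alpha H\ge V_M^\star-\epsilon .$$
Lemma 3 and (3) give both claims.

**Part (b).** Let $\pi_f$ be greedy for $f\in\mathcal G$. Write $v_f(x)=\max_af(x,a)$, with $v_f=0$ after the last level. Take $K=1$, $J(f)=V_M(\pi_f)$, and
$$Y(f)=v_f(x_0),\qquad Z_h(f)=A\,\mathbf 1\{a_h=\pi_f(x_h)\}\big(v_f(x_h)-r_h-v_f(x_{h+1})\big).$$
These are bounded by $2A$. The matrix $\mathcal E_h$ is then the matrix of average Bellman errors of [JKA+17]. Bellman rank at most $d$ means that these matrices have rank at most $d$, which is assumption 2.

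Assumption 1 again follows by telescoping. The shared optimal function $f^\star$ has $\mathcal E_h(\cdot,f^\star)=0$ and $C(f^\star)=V_M^\star$. Lemma 3 and (3) complete the proof. ∎

### B.3 Proof Of Corollary 1

Repeat members if necessary so that each class has exactly $\Gamma$ of them. Put $\tau=\lceil\log R/\log\Gamma\rceil$. Consider $\tau$ independent MDPs from $\mathcal D$, each presented to Algorithm 1 for a block of $m/2$ consecutive rounds.

Use the hypothesis set $\mathcal F=[R]\times[\Gamma]^\tau$. During block $t$, the hypothesis $(r,k_1,\dots,k_\tau)$ acts as the $k_t$th member of $\mathcal G_r$, with the statistics (1). For every realization of the MDPs, one hypothesis approximates the gaps in all blocks. Also $\log|\mathcal F|\le2\tau\log\Gamma$, so the $\tau m/2$ rounds meet the requirement of Lemma 3. The argument of Appendix B.2 bounds the expected suboptimality, averaged over all rounds, by $2\epsilon$.

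The learner draws $t\in[\tau]$ uniformly and runs the first $t-1$ blocks on training environments. At test time it runs block $t$ on the test environment, and outputs the policy of a uniformly random round of that block. Its expected suboptimality is exactly the average just bounded. ∎

### B.4 Proof Of Theorem 3

Let $p_k(s)$ be the largest probability with which a latent policy reaches $s$ on level $k$. Latent transitions depend only on the latent state and the action. So no policy reaches $s$ with a higher probability, in any $M$. Put
$$\epsilon_1=\frac{\epsilon}{4SH},\qquad\zeta=\frac{\epsilon_1}{2H\sqrt S},\qquad\epsilon_2=\frac\epsilon{2SH}.$$

**Step 1: Learning to signal.** Fix a level $k$. A hypothesis $f$ consists of a map $\psi\in\Phi$ and tables $u_h(s,a,j)$ for $h<k$ and $s,j\in[S]$. The entries lie on the grid of spacing $1/\lceil1/\zeta\rceil$ in $[0,1]$. Define
$$v_h(s,j)=\max_au_h(s,a,j),\qquad v_k(s,j)=\mathbf 1\{s=j\},\qquad\pi_{f,j}(x_h)\in\arg\max_au_h(\psi(x_h),a,j).$$
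The policies are arbitrary from level $k$ onward. Run Algorithm 1 with $K=S$ and
$$Y(f)=\frac1S\sum_jv_0(\psi(x_0),j),$$
$$Z_h(f,j)=A\,\mathbf 1\{a_h=\pi_{f,j}(x_h)\}\big(v_h(\psi(x_h),j)-v_{h+1}(\psi(x_{h+1}),j)\big)\quad(h<k),$$
with $Z_h=0$ for $h\ge k$. These statistics are bounded by $A$. Let
$$J_M(f)=\frac1S\sum_j\Pr\nolimits_M^{\pi_{f,j}}\big(\psi(x_k)=j\big),$$
the probability that a uniformly random message $j$ is received correctly.

We check Lemma 3 with accuracy $\epsilon_1$ and $d=S$. Assumption 1 holds by telescoping. Assumption 2 holds because every law of $x_h$ in $M$ is a mixture of the $S$ emission laws.

For assumption 3, let $P_h(s,a,j)$ be the largest probability of reaching $j$ on level $k$ after taking $a$ at $s$ on level $h$. Let $f^\star$ consist of $\phi^\star$ and these numbers rounded to the grid. Each entry moves by at most $\zeta/2$, so the Bellman equation for $P$ gives $|\mathcal E_h(\cdot,(f^\star,j))|\le\zeta$. It also gives $C_M(f^\star)\ge\frac1S\sum_sp_k(s)-\zeta/2$.

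Let $\hat f$ be the returned hypothesis, with map $\hat\psi$, and define
$$D_k=\sum_sp_k(s)-S\,\mathbb E_{M\sim\mathcal D}J_M(\hat f).$$
By (3),
$$\mathbb E\,D_k\le S(\epsilon_1+\zeta/2)\le\frac\epsilon{2H}.\tag{4}$$

**Step 2: Correct guesses form an almost unbiased sample.** Define two measures on pairs $(M,x)$ with $x$ on level $k$. Writing $s=\phi^\star(x)$,
$$\omega_k(dM,x)=\mathcal D(dM)\,\Pr\nolimits_M^{\pi_{\hat f,\hat\psi(x)}}(s_k=s)\;q_{M,k}(x\mid s),$$
$$\omega_k^\star(dM,x)=\mathcal D(dM)\;p_k(s)\;q_{M,k}(x\mid s).$$
By the maximality of $p_k$, we have $\omega_k\le\omega_k^\star$ pointwise. Their total masses are $S\,\mathbb E_MJ_M(\hat f)$ and $\sum_sp_k(s)$. Hence
$$\|\omega_k^\star-\omega_k\|_1=D_k.\tag{5}$$

Integrals against $\omega_k$ can be estimated from one episode. Draw $M\sim\mathcal D$ and a uniform $j\in[S]$, follow $\pi_{\hat f,j}$ to level $k$, and set $W=S\,\mathbf 1\{\hat\psi(x_k)=j\}$. Then $\mathbb E[W\,F(M,x_k)]=\int F\,d\omega_k$ for every bounded $F$.

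**Step 3: Optimizing the policy.** We build $\hat\pi$ backward from the last level, as in [BKSN03], using a sleeping experts update [BM07]. Suppose $\hat\pi$ is fixed above level $k$. This determines $Q_M^{\hat\pi}$ on level $k$.

Keep a weight $w_e$, initially one, for each triple $e=(\phi,s,a)$ with $\phi\in\Phi$. Put
$$\Lambda=\log(|\Phi|SA),\qquad N'=\lceil4S^2A^2\Lambda/\epsilon_2^2\rceil,\qquad\eta'=\frac{\sqrt{\Lambda/N'}}{SA}\le\frac1{2SA}.$$
In each round $n=1,\dots,N'$, do the following.

1. Define $\pi^{(n)}(a\mid x)\propto\sum_{\phi}w_{(\phi,\phi(x),a)}$.
2. In a fresh MDP, generate $(x_k,W)$ as in Step 2. Take a uniform action $a_k$, and then follow $\hat\pi$.
3. Set $\hat Q(a)=WA\,\mathbf 1\{a_k=a\}\sum_{t\ge k}r_t$.
4. Multiply each $w_e$ by $1+\eta'y_e$, where
$$y_{(\phi,s,a)}=\mathbf 1\{\phi(x_k)=s\}\Big(\hat Q(a)-\sum_{a'}\pi^{(n)}(a'\mid x_k)\hat Q(a')\Big).$$

On level $k$, let $\hat\pi$ be the average of the policies $\pi^{(n)}$.

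The choice of $\pi^{(n)}$ makes $\sum_ew_ey_e=0$, so the total weight remains $|\Phi|SA$. Thus $\sum_n\log(1+\eta'y_e)\le\Lambda$ for each $e$. We have $|y_e|\le SA$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Therefore
$$\frac1{N'}\sum_ny_e\le\frac{\Lambda}{\eta'N'}+\eta'S^2A^2\le\epsilon_2 .$$
Take expectations for $e=(\phi^\star,s,a)$. By Step 2 and linearity in the policy, for all $s$ and $a$,
$$\mathbb E\int\mathbf 1\{\phi^\star(x)=s\}\big(Q_M^{\hat\pi}(x,a)-V_M^{\hat\pi}(x)\big)\,d\omega_k\le\epsilon_2.\tag{6}$$

**Step 4: Comparing with a latent policy.** Fix a latent policy $\sigma$. Its probability of reaching $s$ on level $k$ does not depend on $M$, and can be written as $c_k(s)p_k(s)$ with $c_k(s)\in[0,1]$. Under $\sigma$, the pair $(M,x_k)$ therefore has density $c_k(\phi^\star(x))$ with respect to $\omega^\star_k$.

The performance difference identity [KL02] states that
$$V_M(\sigma)-V_M(\hat\pi)=\sum_k\mathbb E^\sigma_M\big[Q^{\hat\pi}_M(x_k,a_k)-V_M^{\hat\pi}(x_k)\big].$$
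Averaging over $M$ gives
$$\mathbb E_M\big[V_M(\sigma)-V_M(\hat\pi)\big]=\sum_{k,s}c_k(s)\int\mathbf 1\{\phi^\star(x)=s\}\big(Q_M^{\hat\pi}(x,\sigma_k(s))-V_M^{\hat\pi}(x)\big)\,d\omega^\star_k .$$
The advantages lie in $[-1,1]$. By (5), replacing $\omega_k^\star$ with $\omega_k$ changes the contribution of level $k$ by at most $D_k$. By (4) and (6), the expected loss is at most $H(S\epsilon_2+\epsilon/(2H))=\epsilon$.

**Step 5: Counting episodes.** Step 1 is run once per level. Each run uses $O(H^4S^2A^4\log|\mathcal F|/\epsilon_1^4)$ environments with two episodes in each, where
$$\log|\mathcal F|=O\big(\log|\Phi|+S^2AH\log(SAH/\epsilon)\big).$$
Step 3 uses $HN'$ further environments with one episode in each, which is of lower order. This gives the stated bound. ∎
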